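# Physics-Inspired Optimizers at High Momentum: Capture Probabilities without Integrability

Claude

*Autonomous unpublished manuscript*

## Abstract

As its momentum coefficient $b$ tends to one, an optimizer with a kinetic map becomes, along a sharp direction, a weakly damped area-preserving map. Beyond the edge of stability the islands of this map compete for trajectories, and Itin (2026) left open which one is reached. Classical capture theory does not apply, because it needs an integrable limit. We determine the capture probabilities for a general class of planar twist maps, assuming neither integrability nor ergodicity, in the limit $b\to1$ followed by vanishing gradient noise. (i) After a geometric random time of mean about $1/(1-b)$, the state is uniformly distributed on the smallest island that enclosed its starting point. (ii) This gives a closed formula for every capture probability. In particular, a chaotic sea empties at an exponential time, into its islands in proportion to their areas, as argued heuristically in the 1980s. (iii) Without noise, the uniform law still holds for starts on KAM curves, and it bounds the capture probabilities from both sides. (iv) Sustained period-two oscillation is reached from outside only if an island encloses the minimum. For the relativistic map there is no such island at any learning rate of at least twice the critical one. Its period-two orbit, although linearly stable, is then missed with probability tending to one.

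## 1 Introduction

A ball that rolls with very weak friction in a double well ends in one of the two wells, and the initial conditions for the two outcomes are finely interleaved. Arnold (1963) proposed to treat the outcome as random. For linear friction, the odds equal the ratio of the areas of the separatrix loops (see Neishtadt, 2017). The proof averages over the closed orbits of the frictionless system.

An area-preserving *map* usually has no such family of orbits. Its phase space mixes KAM curves, chaotic seas and islands around islands. Chirikov and Izrailev (1981) and Lieberman and Tsang (1985) argued that under weak damping the island areas still decide capture. Such arguments treat the sea as well mixed. For the maps that arise in practice, it is typically unknown whether the sea even has positive area.

The same problem has now appeared in optimization. Training often runs at or beyond the edge of stability (Cohen et al., 2021). Itin (2026) studied optimizers whose step is the gradient of a kinetic energy of the momentum (Maddison et al., 2018; França et al., 2020). He showed that suitable convex kinetic maps have a linearly stable period-two orbit beyond the edge, and found numerically that heavy momentum often sends trajectories elsewhere. He noted that the dynamics is weakly dissipative as $b\to1$, predicted that capture into resonance selects the attractor, and left the quantitative theory open. We provide such a theory. Our contributions are:

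1. **The hull law and capture probabilities (Section 3).** Sampled at the rate at which it loses area, the dynamics converges to an explicit Markov chain (Theorem 2). This gives all capture probabilities (Theorem 3) and the area law for chaotic seas (Corollary 4). The result also covers, for example, the Hénon family as its Jacobian tends to one.
2. **Capture without noise (Section 4).** The chain describes the deterministic dynamics for as long as it lands on KAM curves (Theorem 5).
3. **When the period-two orbit is reached (Section 5).** We give a geometric criterion (Theorem 6) and prove that the relativistic map fails it from twice the edge step on (Theorem 7).

Section 6 states the limitations. Complete proofs are in the appendices.

## 2 Background and islands

### 2.1 Related work

**Capture probabilities.** Rigorous formulas are known for perturbed one-frequency systems (Neishtadt, 2017) and for time-periodic perturbations of them (Neishtadt and Okunev, 2021). Adding a noise that is removed after the friction goes back to Wolansky (1990) and Brin and Freidlin (2000). The closest precursors are Dolgopyat and Koralov (2008) and Dolgopyat, Freidlin and Koralov (2012). They treat area-preserving *flows* on the torus with one ergodic component and finitely many integrable islands, and the limiting process is delayed in the ergodic component. All these results start from a known phase portrait. Ours does not.

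**Sobolev first integrals.** It is known that $W^{1,2}$ first integrals control diffusion with a fast incompressible drift (Berestycki, Hamel and Nadirashvili, 2005; Constantin et al., 2008; Barret and von Renesse, 2014). Our limit $b\to1$ uses this idea. Our decomposition of an integral adapts those of Ambrosio et al. (2001) and Bianchini and Tonon (2011). What is new is the explicit solution of the limit problem at small noise, for an arbitrary hierarchy of islands.

**Edge of stability.** Litman (2026) and Regis (2026) give variational descriptions of the dynamics at the edge. Our question is how often a period-two orbit is reached. The proof of Theorem 7 follows the converse KAM method, which rests on Birkhoff's graph theorem (Mather, 1984; MacKay and Percival, 1985).

### 2.2 The reduced model

Itin's model for one eigendirection of a quadratic loss, with gradient noise $\xi$ added, is

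$$v'=bv+(1-b)(y+\xi),\qquad y'=y-\frac A\kappa\,\phi(v'),\qquad \kappa=\frac{1-b}{1+b}.$$

Here $y$ is the gradient, $v$ is the momentum, and $A/\kappa$ is the learning rate times the curvature. The edge is at $A=2$, and we fix $A>2$.

The speed profile $\phi$ is odd, and $\phi'$ is positive and locally Lipschitz. The multiplier $g(v)=\phi(v)/v$ decreases strictly from $1$ to $0$ on $(0,\infty)$. Examples are the relativistic map $\phi=v/\sqrt{1+v^2}$ and the Legendre maps $\phi+\phi^n=v$ for $v\ge0$ (cubic: $n=2$; quartic: $n=3$). The period-two orbit is $v=\pm v^*$, where $g(v^*)=2/A$.

Let the $\xi$ be independent $N(0,\theta/\kappa)$ variables, so that $\theta$ is the variance of the noise after momentum averaging. Put $x=\kappa y$, $p=v+x$ and $Z=(p,x)$. Since $bv+(1-b)y=bp+x$, the model is exactly

$$Z_{n+1}=T\big(bp_n+\sqrt{\theta(1-b^2)}\,\zeta_n,\;x_n\big),\qquad \zeta_n\sim N(0,1),\tag{1}$$

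where $T(p,x)=(p',x')$ does not depend on $b$:

$$x'=x-A\phi(p+x),\qquad p'=p+x+x'.\tag{2}$$

We study (1) for every *admissible* map $T$, which means:

- **(A1)** $T$ is an area-preserving diffeomorphism of $\mathbb R^2$ with locally Lipschitz derivative, and $\partial x'/\partial p\ne0$.
- **(A2)** Its periodic points have zero area.
- **(A3)** For every $L$, the union of the full orbits contained in the strip $|x|\le L$ is bounded.

**Proposition 1.** *The map (2) is admissible if $\phi$ is analytic, or is a Legendre map with integer $n\ge2$.*

We write $\gamma=1-b$. The area of a set $D$ is $|D|$, and $\langle f\rangle_D$ is the mean of $f$ over $D$.

### 2.3 Islands and hulls

A *disc chain* is an invariant union $D$ of finitely many Jordan domains, with disjoint closures and rectifiable boundaries, such that every orbit in $\partial D$ is dense in $\partial D$.

*Two disc chains are nested or disjoint.* Indeed, their boundaries are minimal sets, hence equal or disjoint. So if two of their discs meet, one contains the other, and applying $T$ extends the inclusion to the whole chain.

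Noise crosses a single invariant curve at once, so only families of curves matter. A *barrier* is a compactly supported $J\in W^{1,2}(\mathbb R^2)$ with $0\le J\le1$ such that, for a.e. $r\in(0,1)$, the set $\{J>r\}$ equals a disc chain $D_r$ up to a null set. These chains are the *islands*.

KAM theory supplies barriers. Around a nondegenerate elliptic orbit of a smooth map, the KAM curves are a positive-measure subfamily of a smooth foliation (Pöschel, 1982). The fraction of these curves that enclose a point is a Lipschitz barrier.

Choose a countable family $\mathcal D$ of islands such that $\bigcup_{D\in\mathcal D}D\times D^c$ contains $D'\times D'^c$, up to a null set, for every island $D'$. Such an essential union always exists. Enlarge $\mathcal D$ so that it consists of a dense set of levels of each of countably many barriers. Any island under discussion can be included. The *hull* of a point is

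$$H(z)=\bigcap\{D\in\mathcal D:\ z\in D\}.$$

We call $z$ *confined* if it lies in some $D\in\mathcal D$; otherwise $H(z)=\mathbb R^2$. For a.e. $z$, the hull is independent of $\mathcal D$ up to a null set.

A *sea* $S$ is a maximal set of confined points with a common hull $H(S)$, provided $|S|>0$. Every confined ergodic component of positive area lies in a sea, but a sea need not be ergodic.

The *hull chain* is the Markov chain in which

$$Y_{k+1}\ \text{is uniformly distributed on }H(Y_k).$$

It stays put if $|H(Y_k)|=0$, and it is sent to infinity if $Y_k$ is unconfined. Its transition operator $Mf(z)$ equals $\langle f\rangle_{H(z)}$, $f(z)$ and $0$ in the three cases.

## 3 The hull law and capture probabilities

Let $N$ be independent of the dynamics, with $\mathbb P(N=n)=\gamma b^n$ for $n\ge0$, and put $Gf(z)=\mathbb E_zf(Z_N)$. We write

$$X\leadsto X_0\qquad\text{if}\qquad \lim_{\theta\downarrow0}\ \limsup_{b\uparrow1}|X-X_0|=0 .$$

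Convergence of functions *on* a set means $L^2$ convergence on each of its subsets of finite area.

**Theorem 2 (Hull law).** *Let $T$ be admissible and $f\in L^2\cap L^\infty$.*

*(i) $Gf(z)\leadsto\langle f\rangle_{H(z)}$ on the set $\{0<|H(z)|<\infty\}$.*

*(ii) On the unconfined set, $Gf\to0$ as $b\to1$ for every fixed $\theta>0$.*

*(iii) If $f$ is $\sigma(\mathcal D)$-measurable and vanishes on the unconfined set, then $G^kf\leadsto M^kf$ on $\mathbb R^2$ for every $k$.*

*Proof sketch.* Every limit $u$ of $Gf$ as $b\to1$ is a Sobolev first integral of $T$, so it is constant on almost every island boundary. The sampling rate $\gamma$ equals the rate of area contraction, which puts the equation for $u$ in divergence form. Integrating it over an island gives, formally,

$$|D|\,\big(u(\partial D)-\langle f\rangle_D\big)=\theta\oint_{\partial D}\partial_pu\;n_p ,$$

with $n$ the outer normal. On a fixed barrier just outside $H(z)$, the right side is $O(\sqrt\theta)$ on average. On a level curve of $u$ itself, the right side has a known sign. A comparison of the two forces $u(z)$ to be close to $\langle f\rangle_{H(z)}$, whatever lies between them. Details are in Appendix B. ∎

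Fix an island $B\in\mathcal D$. The hull chain never leaves $B$. Let $\pi_B(z)$ be the probability that it enters $B$ from $z$. The *upstream set* $U$ consists of the confined points $z\notin B$ with $H(z)\supset B$. Let $U_0$ be $U$ without its seas.

**Theorem 3 (Capture probabilities).** *If $Z_0$ has a density $\rho$, then*

$$\lim_{\tau\to\infty}\ \limsup_{\theta\downarrow0}\ \limsup_{b\uparrow1}\ \Big|\,\mathbb P\big(Z_{\lfloor\tau/\gamma\rfloor}\in B\big)-\int\rho\,\pi_B\Big|=0 .$$

*Moreover $\pi_B=1$ on $B$, $\pi_B=0$ outside $B\cup U$, and for $z\in U$*

$$\pi_B(z)=\frac{|B|}{|H(z)|}\,\exp\Big(\int_{U_0\cap H(z)}\frac{dz'}{|H(z')|}\Big)\prod_{\text{seas }S\subset U\cap H(z)}\Big(1-\frac{|S|}{|H(S)|}\Big)^{-1}.\tag{3}$$

As a check, take an integrable figure eight with loop areas $S_1,S_2$, with $B$ in the first loop and $z$ outside both. The exponential equals $\frac{|H(z)|}{S_1+S_2}\cdot\frac{S_1}{|B|}$, so (3) returns the classical value $S_1/(S_1+S_2)$.

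For a sea $S$, the set $H(S)\setminus S$ splits into disjoint *maximal islands* $I_1,I_2,\dots$, each an increasing union of islands (Appendix B.4). There may be infinitely many.

**Corollary 4 (Area law).** *Let $Z_0$ have a density supported in a sea $S$, and let $\Sigma=\sum_i|I_i|>0$. Then for every $\tau>0$ and every $j$,*

$$\mathbb P\big(Z_{\lfloor\tau/\gamma\rfloor}\in I_j\big)\ \leadsto\ \frac{|I_j|}{\Sigma}\,\Big(1-e^{-\tau\Sigma/|S|}\Big).$$

Transient chaos thus lasts an exponential time with mean $|S|/(\gamma\Sigma)$ steps. Neither this time nor the outcome depends on the mixing properties of the sea.

## 4 Capture without noise

The *regular set* $\mathcal K$ is the union of the sets $\{\nabla J\neq0\}$ over the barriers that define $\mathcal D$. We enlarge $\mathcal D$ so that $\mathcal K$ is maximal up to null sets. It then contains almost all of every KAM family.

Let $q(z)$ be the probability that the hull chain from $z$ enters $B$ without visiting $U\setminus\mathcal K$. Let $q'(z)$ be the probability that it does visit $U\setminus\mathcal K$, the start included. Clearly $q\le\pi_B\le q+q'$.

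**Theorem 5.** *Let $T$ be admissible and $\theta=0$, and let $Z_0$ have a density $\rho$.*

*(i) If $\rho$ is supported in $\mathcal K$, then $\mathbb Ef(Z_N)\to\int\rho(z)\langle f\rangle_{H(z)}dz$ as $b\to1$, for every bounded Borel $f$.*

*(ii) If $\rho$ is supported in the confined set, every limit point of $\mathbb P(Z_{\lfloor\tau/\gamma\rfloor}\in B)$, as $b\to1$ and then $\tau\to\infty$, lies between $\int\rho q$ and $\int\rho(q+q')$.*

In particular, (3) holds without noise if almost every upstream point is regular. In every case, a regular upstream start is captured with probability at least $|B|/|H(z)|$, however chaotic the region between $z$ and $B$ is.

## 5 When the period-two orbit is reached

Now let $T$ be an admissible kinetic map (2), and put $h=2A$. Along an orbit of $T$, the momenta $v_t=p_t-x_t$ satisfy

$$v_{t+1}+v_{t-1}=2v_t-h\phi(v_t).\tag{4}$$

Let $\mathcal A$ be the set of states with $v_tv_{t+1}<0$ for all $t\in\mathbb Z$. This is the region of sustained period-two oscillation.

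The set $\mathcal A$ contains a neighbourhood of the period-two orbit whenever that orbit is Lyapunov stable for $T$. For the relativistic map this holds for a.e. $A$. The orbit is elliptic, its rotation angle satisfies $\cos\omega=1-8/A^2$, and Diophantine elliptic points of analytic area-preserving maps are stable (Rüssmann, 2002).

**Theorem 6 (Criterion).**

*(i) Suppose that no island contains the minimum $z=0$. Let either $Z_0$ have a density that vanishes on $\mathcal A$, or $v_0=0$ and $x_0$ have a density. Then for all $\theta>0$ and $\tau>0$, the expected fraction of the first $\tau/\gamma$ iterates that lie in $\mathcal A$ tends to zero as $b\to1$.*

*(ii) Suppose that some island contains the minimum. Let $B$ be an island that contains the period-two orbit but not the minimum. Then $\pi_B\ge q>0$ on a set of positive area outside $\mathcal A$.*

**Theorem 7 (Maps that bound the step).** *For the relativistic map and every $A\ge4$, no island contains the minimum. The same holds for all sufficiently large $A$ whenever $\phi'(v)=O(|v|^{-3})$.*

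*Proof sketch.* Because $g$ decreases, the boundary of such an island would be star-shaped. A tangent vector carried along an orbit could then never turn past the radial direction. For a saturating map it does so within one step of the first maximum of the momentum. Details are in Appendix D. ∎

At $b=0.9$, Itin (2026) found that the relativistic map loses most of the sampled starts once $A\ge4$. Theorems 6 and 7 show that, as $b\to1$, zero-initialized momentum misses the orbit altogether throughout this range, at any fixed positive noise level.

## 6 Discussion and conclusions

### 6.1 Limitations

The results are planar. They concern one sharp direction with fixed curvature, times of order $1/(1-b)$, and capture by islands rather than convergence to points. The law of $x_0=\kappa y_0$ is fixed as $b\to1$, so starts are measured on the scale of the period-two orbit.

Formula (3) takes $b\to1$ before $\theta\to0$, and we give no rates. Without noise we prove only Theorem 5. The areas in (3) belong to the conservative map and must in general be found numerically. For the cubic and quartic maps we do not determine which case of Theorem 6 occurs at a given $A$.

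### 6.2 Conclusions

In the noise-regularized limit, the choice among coexisting islands depends only on their areas and on how they are nested. The unresolved ergodic theory of the chaotic sea drops out. For kinetic maps, this separates two questions. The elasticity of $\phi$ at $v^*$ decides whether the period-two orbit is stable. At high momentum, the islands around the minimum decide whether training gets there.

## A Proofs for Section 2

**Proposition 1.** The map (2) is a product of shears, and $\partial x'/\partial p=-A\phi'\neq0$. This gives (A1).

For (A3), note that $v_{t+1}-v_t=2x_t$. Suppose that $|x_t|\le L$ for all $t$ and that $|v_1|\ge1+2Lk$. Then $v_1,\dots,v_k$ have one sign and modulus at least $1$. Hence $2L\ge|x_k-x_0|\ge kA\phi(1)$. This bounds $k$, and therefore $|v_1|$.

For (A2), first let $\phi$ be analytic. The set $\{T^mz=z\}$ is analytic, and it is proper because the origin is hyperbolic. So it is null.

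For a Legendre map write $s_t=\phi(v_t)$, so that $v_t=s_t+\sigma_ts_t^n$ with $\sigma_t=\pm1$. For a fixed period $m$ and fixed signs, (4) is a polynomial system in $s\in\mathbb C^m$. At its projective points at infinity, the cyclic second difference of $\sigma_ts_t^n$ vanishes, so $\sigma_ts_t^n$ is independent of $t$. There are finitely many such points. The variety therefore has dimension at most one, and the corresponding periodic points form a null set. ∎

## B Proofs for Section 3

We write $\ell$ for length, $\partial^*E$ for the essential boundary of $E$, and $\|\cdot\|$ for the $L^2$ norm. An *integral* is a nonnegative, compactly supported, $T$-invariant function in $W^{1,2}$. Barriers are integrals. We use three standard facts.

**(G1) Coarea** (Ambrosio et al., 2000, Theorem 3.40). For $F\in W^{1,1}_{\rm loc}$, a.e. set $\{F>s\}$ has locally finite perimeter and inner normal $\nabla F/|\nabla F|$. For Borel $\psi\ge0$,
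$$\int\psi|\nabla F|=\int ds\int_{\partial^*\{F>s\}}\psi\,d\ell .$$
In particular, a null set meets a.e. $\partial^*\{F>s\}$ in zero length, and so does $\{\nabla F=0\}$.

**(G2) Cutting** (ibid., Theorem 3.84). Let $F\in W^{1,2}_{\rm loc}$ be bounded, and let $E$ have locally finite perimeter. If $F$ has approximate limit zero $\ell$-a.e. on $\partial^*E$, then $F1_E\in W^{1,2}_{\rm loc}$, with gradient $1_E\nabla F$.

**(G3) Components** (Ambrosio et al., 2001). A set of finite perimeter is *indecomposable* if it cannot be split into two parts of positive area whose perimeters add up to its own. Such a set lies inside or outside $E$ if it has density one at $\ell$-almost no point of $\partial^*E$.

A bounded planar set of finite perimeter is, up to a null set, a unique countable union of maximal indecomposable subsets, its *components*. Their essential boundaries partition that of the set, up to zero length. Filling the holes of a component $C$ gives a Jordan domain $\operatorname{sat}C$, whose boundary is rectifiable and lies in $\partial^*C$ up to zero length. Filling preserves inclusions, and the filled components of one set are nested or disjoint. All these notions are preserved by $C^1$ diffeomorphisms of the plane.

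### B.1 Level curves of integrals

**Lemma 8.** *Let $F$ be an integral. For a.e. $s>0$, every rectifiable Jordan curve $\Gamma$ that lies in $\partial^*\{F>s\}$ up to zero length and satisfies $T^k\Gamma=\Gamma$ is minimal for $T^k$, and ergodic with respect to length.*

*Proof.* By (G1), the measures $\mu_s=d\ell/|\nabla F|$ on $\partial^*\{F>s\}$ disintegrate area on the bounded invariant set $\{\nabla F\ne0\}$ over the values of $F$. For a.e. $s$, the measure $\mu_s$ is therefore finite and equivalent to length. By uniqueness of disintegration it is $T$-invariant.

Parametrizing $\Gamma$ by $\mu_s$ conjugates $T^k$ to an isometry of a circle. By (A2) and (G1), $\ell$-a.e. point of $\Gamma$ is nonperiodic. Hence the isometry is an irrational rotation. ∎

Let $J$ be a barrier, and let $u$ be bounded and invariant. By Lemma 8 and (G1), for a.e. $r$ both $u$ and its approximate limit equal a constant $u(\partial D_r)$ $\ell$-a.e. on $\partial D_r$. Since $\oint_{\partial D}p\,n_p\,d\ell=|D|$, coarea gives

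$$-\int p\,u\,\partial_pJ-\int fJ=\int_0^1|D_r|\,\big(u(\partial D_r)-\langle f\rangle_{D_r}\big)\,dr .\tag{5}$$

Truncating $J$ to an interval of levels and rescaling gives another barrier. So (5) can be restricted to any interval of levels.

**Lemma 9.** *For every integral $F$ there are countably many barriers $J$ such that the sets $\{J=1\}$ cover $\{F>0\}$ up to a null set. Each satisfies $\nabla J=\chi\nabla F$ for a bounded $\chi\ge0$. If $F$ vanishes outside an island, so does each $J$.*

*Proof.* Take $0<a<a'$ from a countable dense set of levels of finite perimeter, and take a component $C'$ of $\{F>a'\}$. These sets $C'$ cover $\{F>0\}$. For a.e. $s\in(a,a')$, let $C_s$ be the component of $\{F>s\}$ that contains $C'$, and put
$$E_s=\bigcup_{k\in\mathbb Z}T^k\operatorname{sat}C_s .$$

The map $T$ permutes the components and preserves area, so $C_s$ has finitely many images. Their fillings have equal areas, so they are disjoint by (G3). By Lemma 8, for a.e. $s$ their boundaries are distinct minimal sets of a power of $T$, and hence disjoint. Thus $E_s$ is a disc chain, and it decreases with $s$.

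Put $J=(a'-a)^{-1}\int_a^{a'}1_{E_s}\,ds$. Almost every superlevel set of $J$ is one of the $E_s$, and $J=1$ on $C'$.

Up to zero length, $\partial E_s\subset\partial^*\{F>s\}$. The two inner normals agree there, because both sets contain an image of $C_s$ that has density $\frac12$. So the distributional gradient of $1_{E_s}$ is $\nabla F/|\nabla F|$ times length on $\partial E_s$. Integrating in $s$ and using (G1) gives $\nabla J=\chi\nabla F$ with $0\le\chi\le(a'-a)^{-1}$. Hence $J$ is a barrier.

If $F$ vanishes outside an island, then by (G3) each $C_s$ lies in one disc of the island, and so does its filling. ∎

### B.2 The limit $b\to1$

**Lemma 10.** *Fix $\theta>0$ and $f\in L^2\cap L^\infty$. Then $\|G\|_{L^2\to L^2}\le2$, and every sequence $b\to1$ has a subsequence along which $Gf$ converges in $L^2$. Each limit $u$ is invariant and lies in $W^{1,2}_{\rm loc}$. It satisfies $|u|\le\|f\|_\infty$, $\theta\|\partial_pu\|^2\le2\|f\|^2$, and*

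$$\int(\theta\,\partial_pu-pu)\,\partial_pF=\int fF\qquad\text{for every integral }F.\tag{6}$$

*If $f\ge0$ and $a>0$, then $(u-a)_+$ is an increasing limit of integrals of the form $(u-a)_+1_{K_j}$.*

*Proof.* **Step 1: energy.** Put $u_b=Gf$ and $t=-\log b\ge\gamma$. Let $\psi_s$ solve
$$\partial_s\psi=\theta\partial_p^2\psi-\partial_p(p\psi),\qquad\psi_0=u_b\circ T .$$
Explicitly, $\psi_s(p,x)=e^{-s}\,\mathbb E\,\psi_0\big(e^{-s}p+\sqrt{\theta(1-e^{-2s})}\,\zeta,\,x\big)$. Conditioning on the first step gives $u_b=\gamma f+\psi_t$.

Fourier transformation in $p$ shows that $\|\partial_p\psi_s\|$ decreases, and that
$$\tfrac d{ds}\|\psi_s\|^2=-2\theta\|\partial_p\psi_s\|^2-\|\psi_s\|^2 .$$
Thus $\psi_0\mapsto\psi_t$ has norm at most $\sqrt b$, and $\|G\|\le\gamma/(1-\sqrt b)\le2$. Since $\|\psi_0\|=\|u_b\|$, we have $\|\psi_0\|^2-\|\psi_t\|^2\le2\gamma\int fu_b$. Therefore

$$2\theta\|\partial_p\psi_t\|^2+\|\psi_t\|^2\le\frac1t\int_0^t\big(2\theta\|\partial_p\psi_s\|^2+\|\psi_s\|^2\big)\,ds\le2\int fu_b .\tag{7}$$

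**Step 2: weak limits.** Let $u_b\rightharpoonup u$. The adjoint semigroup is strongly continuous, so $\psi_s-\psi_0\rightharpoonup0$ uniformly for $s\le t$. Hence $u\circ T=u$, and $\bar\psi=t^{-1}\int_0^t\psi_s\,ds\rightharpoonup u$. By (7), also $\partial_p\bar\psi\rightharpoonup\partial_pu$, with the stated bound.

For an integral $F$, invariance gives $\int\psi_0F=\int u_bF$. So
$$\gamma\int fF=\int(\psi_0-\psi_t)F=t\int(\theta\,\partial_p\bar\psi-p\bar\psi)\,\partial_pF ,$$
and (6) follows in the limit.

Since $u=u\circ T$, the derivative of $u$ along the field $X=(\partial_pT)\circ T^{-1}$ is also in $L^2$. By (A1), $\partial_x$ is a combination of $\partial_p$ and $X$ with locally Lipschitz coefficients. Hence $u\in W^{1,2}_{\rm loc}$.

**Step 3: localization.** Let $f\ge0$, so that $u\ge0$, and let $a>0$. We have $\int\sup_pu^2\,dx\le2\|u\|\,\|\partial_pu\|<\infty$. So there are $L_j\uparrow\infty$ such that $u$ has approximate limit below $a/2$ at a.e. point of the lines $x=\pm L_j$. Put
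$$V_j=\{|x|<L_j\},\qquad K_j=\bigcap_{k\in\mathbb Z}T^kV_j .$$
The set $K_j$ is bounded by (A3).

By (G2), $(u-a)_+1_{V_j}\in W^{1,2}_{\rm loc}$. The same holds for its compositions with powers of $T$ and for their finite minima. The gradients of all these functions are bounded in modulus by $|\nabla u|$. Hence their infimum $(u-a)_+1_{K_j}$ is an integral.

It remains to show that the $K_j$ exhaust $\{u>a\}$. Choose $s\in(a/2,a)$ such that $E=\{u>s\}$ has locally finite perimeter. Almost every point of $E$ lies in a component $C$ of the intersection of $E$ with a ball of integer radius. Each $T^kC$ is an indecomposable subset of $E$, so by (G3) it lies inside or outside $V_j$.

Since $|E|<\infty$, there is $n\ge1$ with $|T^nC\cap C|>0$. Choose $j$ with $C,\dots,T^{n-1}C\subset V_j$. Each $T^{k+n}C$ overlaps $T^kC$, so induction in both directions gives $T^kC\subset V_j$ for all $k$. That is, $C\subset K_j$.

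**Step 4: strong convergence.** For $f\ge0$, take $F=(u-a)_+1_{K_j}$ in (6) and integrate by parts:
$$\int_{\{F>0\}}\Big(\theta|\partial_pu|^2+\tfrac12(u^2-a^2)\Big)=\int fF .$$
Letting $j\to\infty$ and then $a\to0$ gives $2\theta\|\partial_pu\|^2+\|u\|^2=2\int fu$. With (7) and weak lower semicontinuity, this forces $\|\psi_t\|\to\|u\|$. Hence $u_b\to u$ strongly. For general $f$, treat $f_+$ and $f_-$ separately. ∎

**Lemma 11 (Maximum principle).** *Let $u$ be a limit as in Lemma 10, let $a\in\mathbb R$, and suppose that $F=(u-a)_+1_K$ is an integral. Then $\{F>0\}$ is covered, up to a null set, by countably many islands $D'$ with $\langle f\rangle_{D'}>a$. If $K$ is an island, they can be taken inside $K$.*

*Proof.* Let $J$ be one of the barriers of Lemma 9. Its gradient vanishes on $\{F=0\}$ and is a nonnegative multiple of $\nabla u$ on $\{F>0\}$. So $\partial_pu\,\partial_pJ\ge0$, and by (G1) we have $u(\partial D_r)>a$ for a.e. $r$.

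By (6), the left side of (5) equals $-\theta\int\partial_pu\,\partial_pJ\le0$. Hence some $D_r$ satisfies $\langle f\rangle_{D_r}\ge u(\partial D_r)>a$. This island contains $\{J=1\}$. ∎

### B.3 Proof of Theorem 2

**Part (ii).** We may assume $f\ge0$. By Lemmas 10 and 11, for every limit $u$ the set $\{u>0\}$ is covered by countably many islands. Almost every point of an island is confined.

**Part (i).** Let $\theta_j\to0$, and let $u_j$ be any limit from Lemma 10 at noise level $\theta_j$. By compactness and bounded convergence, it suffices to identify the pointwise limit of $u_j$.

For $z\in D\in\mathcal D$, let $\mathcal F(z,D)$ be the set of islands $D'\subset D$ that contain $H(z)$ up to a null set. We claim that, for a.e. $z\in D$,

$$\inf_{D'\in\mathcal F(z,D)}\langle f\rangle_{D'}\le\liminf_ju_j(z)\le\limsup_ju_j(z)\le\sup_{D'\in\mathcal F(z,D)}\langle f\rangle_{D'} .\tag{8}$$

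Write $D=D_{r_0}$ for one of the barriers that define $\mathcal D$. Almost every $z\in D$ lies in some $D_{r_1}\in\mathcal D$ with $r_1>r_0$. Apply (5) and (6) to the barrier truncated to $[r_0,r_1]$. Since $\theta_j\|\partial_pu_j\|=O(\sqrt{\theta_j})$, we get
$$\int_{r_0}^{r_1}|D_r|\,\big(u_j(\partial D_r)-\langle f\rangle_{D_r}\big)\,dr\to0 .$$
So for each $j$ there is a level $r\in(r_0,r_1)$ at which $u_j(\partial D_r)$ is defined and is at most $\langle f\rangle_{D_r}+o(1)$. Note that $D_r\in\mathcal F(z,D)$ for $z\in D_{r_1}$.

For each rational $a>u_j(\partial D_r)$, the function $(u_j-a)_+1_{D_r}$ is an integral by (G2). By Lemma 11, a.e. $z\in D_r$ with $u_j(z)>a$ lies in an island $D'\subset D_r$ with $\langle f\rangle_{D'}>a$. Only countably many such $D'$ occur, and each contains the hull of almost every one of its points. Hence, for a.e. $z\in D_{r_1}$,
$$u_j(z)\le\max\Big(u_j(\partial D_r),\ \sup_{D'\in\mathcal F(z,D)}\langle f\rangle_{D'}\Big).$$
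This proves the upper bound in (8). Replacing $f$ by $-f$ proves the lower bound.

The members of $\mathcal D$ that contain $z$ are nested, so we may let $D$ decrease to $H(z)$. If $|H(z)|>0$, both ends of (8) tend to $\langle f\rangle_{H(z)}$.

**Part (iii).** Suppose that $|H(z)|=0$ and that $f$ is a finite linear combination of indicators of members of $\mathcal D$. A sufficiently small $D\ni z$ lies inside or outside each of these members. So $f$ is constant on $D$, and (8) gives $u_j(z)\to f(z)$. Such combinations form an algebra, and they are $L^2$-dense in the class considered in (iii). Together with $\|G\|\le2$ and parts (i) and (ii), this proves the case $k=1$.

For the induction step, fix $D\in\mathcal D$ and write
$$G^{k+1}f=G(1_DG^kf)+G(1_{D^c}G^kf).$$
The second term is at most $\|f\|_\infty(1-G1_D)$ in modulus, which tends to zero on $D$. In the first term, $1_DG^kf\leadsto1_DM^kf$ in $L^2$, and the limit is $\sigma(\mathcal D)$-measurable. Hence $G^{k+1}f\leadsto M^{k+1}f$ on $D$.

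For the unconfined set, fix $\theta$. By Lemma 10 and induction, $G^kf$ converges in $L^2$ along subsequences. Apply (ii) to the limit. ∎

### B.4 Proofs of Theorem 3 and Corollary 4

For $\lambda>0$, let $G_\lambda f=\mathbb E_zf(Z_{N_\lambda})$, where $N_\lambda$ is geometric on $\{0,1,\dots\}$ with mean $b/(\lambda\gamma)$. Then $\gamma N_\lambda$ tends in law to an exponential variable of rate $\lambda$. If $Q$ is the one-step operator of (1), then $G_\lambda=\lambda\gamma(b+\lambda\gamma-bQ)^{-1}$. This gives

$$G_\lambda f=G\big(\lambda f+(1-\lambda)G_\lambda f\big),\qquad G_\lambda=\sum_{k\ge0}\lambda(1-\lambda)^kG^{k+1}\ \text{ if }\lambda\le1.\tag{9}$$

In the next lemma, limits refer either to $\leadsto$ or to $b\to1$ at $\theta=0$. By approximation in $L^1$, we may always assume that $\rho$ is bounded.

**Lemma 12.** *Let $|B|<\infty$, and suppose that $G_\lambda1_B\to1$ on $B$ for one value of $\lambda$. Put $P_n=\mathbb P(Z_n\in B)$. Then $P_{n+m}\ge P_n-o(1)$, uniformly for bounded $\gamma n$ and for $\gamma m$ in compact subsets of $(0,\infty)$. Consequently, for all $\lambda,\tau>0$ and $n=\lfloor\tau/\gamma\rfloor$,*

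$$e^{-\lambda\tau}P_n-o(1)\le\int\rho\,G_\lambda1_B\le P_n+e^{-\lambda\tau}+o(1).\tag{10}$$

*Proof.* Put $e_m=\int_B\mathbb P_z(Z_m\notin B)\,dz$. The hypothesis gives $\gamma\sum_{m\le\tau/\gamma}e_m\to0$ for every $\tau$.

One step multiplies the supremum of a density by at most $1/b$. So $e_m\le e_i+b^{-i}e_{m-i}$ for $0\le i\le m$. Averaging over $i$ shows that $e_m\to0$ uniformly in the stated range. Finally, $P_{n+m}\ge P_n-\|\rho\|_\infty b^{-n}e_m$. Comparing $P_n$ with its later and its earlier values gives (10). ∎

**The limit in Theorem 3.** Theorem 2(iii) verifies the hypothesis of Lemma 12. With (9) it also gives, for $\lambda\le1$,
$$\int\rho\,G_\lambda1_B\leadsto\Lambda(\lambda):=\sum_{k\ge0}\lambda(1-\lambda)^k\int\rho\,M^{k+1}1_B .$$
Since $M^k1_B\uparrow\pi_B$, we have $\Lambda(\lambda)\to\int\rho\pi_B$ as $\lambda\to0$. For the upper bound on $P_n$, let $\lambda\to0$ in the left inequality of (10). For the lower bound, let $\tau\to\infty$ and then $\lambda\to0$ in the right inequality.

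**Formula (3).** An island that contains a point outside $B$ either contains $B$ or is disjoint from it. So the chain can enter $B$ only from $U$, and it cannot return to $U$ after leaving it. The islands that contain $B$ are nested, so the hulls of the points of $U$ are nested too.

Put $a(z)=|H(z)|$. For $z\in U$, the set $U\cap H(z)$ equals $\{z'\in U:a(z')\le a(z)\}$ up to a null set. To see this, let $E$ be their difference. For $z'\in E$, the set $E\cap H(z')\subset H(z')\setminus H(z)$ is null. Of any two points of $E$, one lies in the hull of the other. So $E\times E$ is null by Fubini's theorem.

It follows that, up to null sets, the level sets of $a$ in $U$ that have positive area are exactly the seas in $U$.

Let $\mu$ be the image under $a$ of the finite measure $dz'/a(z')$ on $U\cap H(z)$. The probability that the chain first enters $B$ at step $k+1$ is
$$\frac{|B|}{a(z)}\int_{a_1\ge\dots\ge a_k}d\mu(a_1)\cdots d\mu(a_k).$$
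The sum of these integrals over $k\ge0$ factorizes over the continuous part and the atoms of $\mu$. The continuous part contributes the exponential of its mass. An atom of mass $|S|/|H(S)|<1$ contributes a geometric series. This is (3). ∎

**Corollary 4.** Fix $z\in S$. Every point of $H(S)\setminus S$ lies in a member of $\mathcal D$ that omits $z$, and by nestedness this member lies in $H(S)\setminus S$. Call two such members equivalent if they lie in a common one. The unions of the classes are the $I_j$. They are disjoint, and the chain never leaves them.

On $S$ we therefore have
$$M^k1_{I_j}=\frac{|I_j|}\Sigma\Big(1-\big(|S|/|H(S)|\big)^k\Big).$$
Put $c=\Sigma/|S|$. By Theorem 2(iii) and (9), for $0<\lambda\le1$,
$$\int\rho\,G_\lambda1_{I_j}\leadsto\frac{|I_j|}\Sigma\,\frac c{c+\lambda}=\int_0^\infty\lambda e^{-\lambda\tau}\,\frac{|I_j|}\Sigma(1-e^{-c\tau})\,d\tau .$$
By uniqueness of Laplace transforms, the bounded functions $\tau\mapsto\mathbb P(Z_{\lfloor\tau/\gamma\rfloor}\in I_j)$ converge weak-$*$ to the stated limit. By Lemma 12 they are asymptotically nondecreasing. Averaging over short intervals before and after $\tau$ gives pointwise convergence. ∎

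## C Proofs for Section 4

**Theorem 5(i).** Let $\theta=0$ and $u_b=Gf_b$, with $f_b$ uniformly bounded. Pass to weak-$*$ limits $u$ and $f$. For every $\chi\in L^1$, conditioning on the first step gives
$$\int u_b\chi=\gamma\int f_b\chi+\int(u_b\circ T)(p,x)\,\chi(p/b,x).$$
In the limit this shows that $u$ is invariant. For a barrier $J$, the identity reads
$$\int(u_b\circ T)\,\frac{J(p,x)-J(p/b,x)}\gamma=\int f_bJ .$$
The quotient tends to $-p\,\partial_pJ$ in $L^1$. So the left side of (5) vanishes for all truncations of $J$, and

$$u(\partial D_r)=\langle f\rangle_{D_r}\quad\text{for a.e. }r.\tag{11}$$

Now let $J$ be one of the barriers that define $\mathcal D$. By (G1), a.e. $z$ with $\nabla J(z)\ne0$ lies on $\partial D_r$ for $r=J(z)$ and satisfies $u(z)=\langle f\rangle_{D_r}$. By nestedness, every island that contains $z$ contains $D_r$. Also, for all but countably many $r$, the islands $D_{r'}$ decrease to $D_r$ up to a null set as $r'\uparrow r$. Hence $H(z)=D_r$ up to a null set, and $u=Mf$ a.e. on $\mathcal K$. Taking $f_b=f$ proves (i).

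**Theorem 5(ii).** Let $u$ be a weak-$*$ limit of $G_\lambda1_B$. By (9), the preceding argument applies with $f=\lambda1_B+(1-\lambda)u$.

First take $\lambda=2$, and write $B=D_{r_0}$. For a.e. $r>r_0$, (11) gives $u(\partial D_r)=2-\langle u\rangle_{D_r}$. Since $u\le1$, this forces $u=1$ on $D_r$, and hence on $B$. So Lemma 12 applies to every island. Its proof shows that $G_\lambda1_D\to1$ on $D$ for every island $D$ and every $\lambda$.

Now let $\lambda<1$. Then $u=1$ on $B$, and $u=0$ on every island disjoint from $B$. Such islands cover the confined points outside $B\cup U$. On $U\cap\mathcal K$ we have $u=M(\lambda1_B+(1-\lambda)u)$. Iterate this identity up to the first time $\sigma$ at which the hull chain is outside $U\cap\mathcal K$. Since $0\le u\le1$,
$$\mathbb E_z\big[(1-\lambda)^\sigma;\ \sigma<\infty,\ Y_\sigma\in B\big]\le u(z)\le q(z)+q'(z).$$
The left side tends to $q(z)$ as $\lambda\to0$. Now use (10) as in the proof of Theorem 3. ∎

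## D Proofs for Section 5

We use the linear coordinates $(v_0,v_1)$, in which $T(v_0,v_1)=(v_1,v_2)$. Let $(\vartheta,r)$ be the corresponding polar coordinates, with $\vartheta$ lifted to $\mathbb R$.

**Lemma 13.** *An island that meets $\mathcal A$ and does not contain the origin lies in $\mathcal A$ up to a null set.*

*Proof.* There is a lift of $T$ that maps each sector $j\pi<\vartheta<(j+1)\pi$ onto the sector $|\vartheta-j\pi|<\pi/2$. So along an orbit without zeros, $\lfloor\vartheta/\pi\rfloor$ drops by one at each sign change of $v_t$ and is otherwise constant.

The boundary of the island contains no fixed point, so its finitely many closed discs avoid the origin. Their lifts therefore have bounded angular width. Hence the numbers of sign changes along two orbits from the same disc differ by a bounded amount.

By invariance, every disc contains a point of $\mathcal A$. So a.e. orbit in the island fails to alternate only finitely often. By Poincaré recurrence, a.e. orbit never fails to alternate. ∎

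**Lemma 14.** *The boundary $\Gamma$ of an island that contains the origin meets each ray from the origin exactly once. Its point $(-a,a)$ with $a>0$ satisfies $hg(a)<4$, that is, $a>v^*$.*

*Proof.* The island is a single disc. The minimal homeomorphism $T|_\Gamma$ is conjugate to an irrational rotation $s\mapsto s+\omega$. Lift $\Gamma$ to $(\vartheta(s),r(s))$ with $\vartheta(s+1)=\vartheta(s)+2\pi$. For $s<s'$, let $\alpha(s,s')$ be the continuous argument of the chord
$$\big(\vartheta(s')-\vartheta(s),\ r(s')-r(s)\big)$$
that tends to $0$ as $s'-s\to\infty$. Then $\alpha(s+1,s'+1)=\alpha(s,s')$.

Deform the identity into $T$ in two stages. First use the shears $(v_0,v_1)\mapsto(v_0+\tau h\phi(v_1),v_1)$ for $0\le\tau\le1$. Then use a path of invertible linear maps ending at $(v_0,v_1)\mapsto(v_1,2v_1-v_0)$. Following a chord through the deformation carries $\alpha(s,s')$ to $\alpha(s+\omega,s'+\omega)$, because both determinations are continuous and vanish at infinity.

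The linear stage keeps two points of one ray on one ray. During the shear, $\dot\vartheta=-hg(v_1)\sin^2\vartheta$, which increases strictly with $r$ unless $v_1=0$. So whenever $\alpha\in\frac\pi2+\pi\mathbb Z$, either $\dot\alpha<0$, or $\alpha$ is constant during the whole stage. For a shear the second case requires $v_1=0$, which cannot happen in two consecutive steps.

Suppose that $\vartheta(s)=\vartheta(s')$, and put $\alpha_t=\alpha(s+t\omega,s'+t\omega)$. By the above, $\alpha_{-2}>\alpha_0>\alpha_t$ for all $t\ge2$. But the rotation is recurrent, so $\alpha_t$ comes arbitrarily close to $\alpha_{-2}$ for large $t$. This contradiction shows that $\vartheta$ is strictly increasing.

Since $T$ is odd, $-\Gamma$ bounds a disc chain of the same area around the origin. So $-\Gamma=\Gamma$.

Parametrize the arc of $\Gamma$ from the positive $v_1$-axis to $(-a,a)$ by $\nu=-v_0/v_1\in[0,1]$. By (4), $-v_2/v_1=hg(v_1)-2-\nu$. The function $\nu\,(hg(v_1)-2-\nu)-1$ equals $-1$ at $\nu=0$ and $hg(a)-4$ at $\nu=1$. If $hg(a)\ge4$, it has a zero, and at that point $Tz=-z/\nu$. Both $Tz$ and $-z$ lie on $\Gamma$, so $Tz=-z$. Then $z$ is periodic, which contradicts minimality. ∎

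**Theorem 6(i).** On $\mathcal A$, (4) forces $hg(v_t)>2$ for all $t$. So $\mathcal A$ is bounded. Let $u$ be a limit of $G1_{\mathcal A}$ as in Lemma 10. By Lemmas 10 and 11, $\{u>0\}$ is covered by countably many islands that meet $\mathcal A$. By Lemma 13 they lie in $\mathcal A$. Hence $G1_{\mathcal A}\to0$ in $L^2(\mathcal A^c)$.

The fraction in question is at most a constant, depending on $\tau$, times $\mathbb E\,G1_{\mathcal A}(Z_0)$. This settles the first type of initial condition.

Now let $v_0=0$, so that $Z_0=(x_0,x_0)$ in the coordinates $(p,x)$. On this line $v_{-1}=-v_1=-2x_0$. Near each of its nonzero points we therefore have $v_{-1}v_1<0$, which rules out alternation. So for a compact interval $I\not\ni0$ and small $\delta$, the set $V=\{x\in I,\ |p-x|\le\delta\}$ is disjoint from $\mathcal A$.

On $V$, the function $G1_{\mathcal A}$ equals the function $\psi_t$ of Lemma 10, which is smooth in $p$. By (7),
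$$\int_I\psi_t(x,x)^2dx\le\delta^{-1}\|\psi_t\|_{L^2(V)}^2+2\|\psi_t\|_{L^2(V)}\|\partial_p\psi_t\|\to0 .$$
Since $0\le G1_{\mathcal A}\le1$, it follows that $\mathbb E\,G1_{\mathcal A}(Z_0)\to0$. ∎

**Theorem 6(ii).** If $D_{r_0}$ contains the origin, so does $D_r$ for $r<r_0$. By Lemma 14 these islands contain the period-two orbit, and by nestedness they contain $B$. By (G1) and Appendix C, their boundaries carry a set of positive area of regular points $z$ with $H(z)=D_r$. For these points $q(z)\ge|B|/|D_r|$. They lie outside $\mathcal A$, because their orbits are dense in a curve that meets the quadrant $v_0,v_1>0$. ∎

**Theorem 7.** Suppose that an island contains the origin, and take $\Gamma$ and $a$ from Lemma 14. The orbit with $(v_0,v_1)=(-a,a)$ satisfies $v_{1-t}=-v_t$.

*A tangent field.* For a solution of the linearized equation $\delta_{t+1}+\delta_{t-1}=(2-h\phi'(v_t))\delta_t$, put $W_t=\delta_tv_{t+1}-\delta_{t+1}v_t$. Then

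$$W_t=W_{t-1}-h\,\delta_t\,\big(\phi(v_t)-v_t\phi'(v_t)\big).\tag{12}$$

By Lemma 14, $T$ preserves the angular order on $\Gamma$. So a limit of normalized chords at $(-a,a)$ gives a nonzero solution with $W_t\ge0$ for all $t$.

We have $\phi(a)-a\phi'(a)>0$ in both cases of the theorem. For the relativistic map, $\phi-v\phi'=\phi^3$. In the other case, $a>v^*$ is large and $a\phi'(a)$ is small.

If $W_0=a(\delta_0+\delta_1)$ were zero, (12) would give $W_{-1}=-W_1\neq0$, which is impossible. So $\delta_0+\delta_1>0$. The reflected solution $\delta_{1-t}$ has the values $W_{-t}\ge0$. Adding the two solutions and normalizing, we may assume that
$$\delta_0=\delta_1=1,\qquad W_t\ge0\ \text{ for all }t .$$

*Estimates up to the first maximum.* For $t\ge1$,
$$v_{t+1}-v_t=2a-h\sum_{s=1}^t\phi(v_s),\qquad\delta_t-\delta_{t+1}=h\sum_{s=1}^t\phi'(v_s)\delta_s .$$
Let $k\ge1$ be the first index with $v_{k+1}\le v_k$. Then $a\le v_s\le(2k-1)a$ for $1\le s\le k$, and $(k-1)hg(a)<2$. Put
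$$m=\sup_{v\ge a}\phi'(v),\qquad\eta=\tfrac12hmk(k+1),\qquad E=hmk(2k-1)a .$$

If $\eta<1$, induction gives $1-\eta\le\delta_t\le1$ for $1\le t\le k+1$. Hence
$$W_k=\delta_k(v_{k+1}-v_k)+(\delta_k-\delta_{k+1})v_k\le E .$$
Also, $W_k\ge0$ gives $v_{k+1}\ge\delta_{k+1}v_k/\delta_k\ge(1-\eta)a$. By (12), $W_{k+1}\ge0$ therefore requires

$$h(1-\eta)\inf_{v\ge(1-\eta)a}\big(\phi(v)-v\phi'(v)\big)\le E.\tag{13}$$

*The relativistic map with $h\ge8$.* Write $g=g(a)$. Then $m=g^3$ and $ag\le1$, and Lemma 14 gives $g<\frac12$. The inequality $W_1\ge0$ reads $hg(1-g^2)\le2$. It yields in turn
$$hg\le\tfrac83,\qquad g\le\tfrac13,\qquad hg\le\tfrac94,\qquad g\le\tfrac9{32},\qquad a>3.4 .$$
If $k=1$, then $\eta=hg^3<\frac38$ and $E\le hg^2<3$. If $k\ge2$, then $hg<2/(k-1)$ and $h\ge8$ give
$$\eta\le\frac{k(k+1)}{16(k-1)^3}\le\frac38,\qquad E\le\frac{k(2k-1)}{2(k-1)^2}\le3 .$$
In both cases $(1-\eta)a>2$. So the left side of (13) is at least $8\cdot\frac58\,\phi(2)^3>3.5$, a contradiction.

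*The case $\phi'=O(|v|^{-3})$, as $h\to\infty$.* Lemma 14 gives $a\to\infty$ and $h<4a/\phi(a)=O(a)$. Hence $k=O(a/h)$ and $m=O(a^{-3})$, so $\eta$ and $E$ tend to zero. The left side of (13) is $h(\phi(\infty)-o(1))$, which is again a contradiction. ∎
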